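# A Standard Quantum Limit for Foundation Models of Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A foundation model for quantum dynamics uses one set of features to predict observables across initial states, Hamiltonian parameters, and times. The number of features it needs has not been known. Here, we determine this number up to logarithms and show that it depends on the entropy of the initial ensemble. Consider finite-range, analytically driven Hamiltonians in $d$ dimensions, with $m_0$ parameters and horizon $T$. Let $S$ qubits start in a fixed state and the rest in random product states. At the accuracy set by a Pauli-weight cutoff $k$, the optimal number of features is $\widetilde\Theta(T^{dk+1}\Gamma^{m_0})$, where $\Gamma=T^{1+d/2}\sqrt{1+S}$. For fully random inputs, this lowers the exponent of Duan, Mo, and Luo from $dk+(d+1)m_0+1$ to $dk+(d/2+1)m_0+1$, for both features and samples, and no kernel method can do better. The lower bound comes from local dynamics that turn random spins into a sensor with almost full contrast. Under a standard cryptographic assumption, every polynomial-time learner, classical or quantum, also pays essentially the factor $\Gamma$ for each parameter.

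## I. Introduction

Each run of a quantum simulator probes one initial state, one choice of couplings, and one evolution time. A model that interpolates between runs can replace much of a parameter scan. Its usefulness depends on how quickly the required data grow with the evolution time.

Recent work has bounded this growth. Huang, Chen, and Preskill [1] showed that low-weight Pauli expansions predict a fixed process on average over random inputs. Duan, Mo, and Luo [2] treated initial states, parameters, and times together. Their foundation model uses $\widetilde O(T^\alpha)$ features and samples, with
$$\alpha=dk+(d+1)m_0+1 .$$
Each parameter thus costs a factor $T^{d+1}$, the spacetime volume of the light cone. For a fixed state and readout time, Lu et al. [3] found the analogous cost: the evolution time multiplied by the number of terms that the parameter controls. They proved it optimal for a class in which the parameter-independent Hamiltonian is unrestricted.

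This factor has a metrological meaning. A spin whose signal oscillates $T^{d+1}$ times during a parameter sweep is reading out a sensor that uses its entire light cone at the Heisenberg limit. Yet the model of Ref. [2] is trained and tested on ensembles whose mean state is maximally mixed. How sharply can a local observable depend on a global parameter when its surroundings are random, and how large must a shared representation be as a result?

In this work, we answer both questions up to logarithms. With $S$ clean qubits, a parameter costs $T^{1+d/2}\sqrt{1+S}$. This interpolates between the standard quantum limit at $S=0$ and the Heisenberg limit at $S\sim T^d$. We give a learner that attains this cost and nearest-neighbor families that require it.

Two earlier lines of work are close to the mechanism. Random inputs give square-root savings in Trotter error, proved with Frobenius and Schatten norms [4,5]. In metrology, Cable, Gu, and Modi [6] obtained Fisher information $\ell+(1+S)^2$ from $\ell$ mixed and $1+S$ clean qubits, with a readout that attains it near one working point. The maximal Fisher information for a given spectrum under unrestricted control is also known [7]. Our lower bounds need oscillations at a prescribed frequency over the whole parameter range, produced by bounded local interactions within the time $T$.

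## II. The Cost of a Shared Representation

We use the setting of Ref. [2]. On $n$ qubits in $\mathbb Z^d$, let
$$H(z,\tau)=H_0(\tau)+\sum_{j=1}^{m_0}z_jV_j(\tau),\qquad z\in[-1,1]^{m_0}.$$
The family is *admissible* if each of $H_0,V_1,\dots,V_{m_0}$ is a sum of local terms, one for each set of diameter at most $r_0$. Each term must be Hermitian for real $\tau$ and analytic with norm at most $g$ in the strip $|\mathrm{Im}\,\tau|\le a_0$. The constants $g,a_0>0$ and $d,m_0,r_0,k\ge1$ are fixed throughout, and $T\ge2$.

The target is
$$F_O(z,t,\rho)=\operatorname{tr}[\rho\,O(z,t)],\qquad O(z,t)=U_z(t,0)^\dagger O\,U_z(t,0).$$
The observable satisfies $\|O\|\le1$ and has bounded degree: it is a sum of few-body terms, with boundedly many on each qubit.

In the ensemble $\mathcal D_S$, a known set of $S$ *clean* qubits starts in $|0\rangle$. Every other qubit starts in an independent, uniformly random Pauli eigenstate. Thus $\mathcal D_0$ is the training ensemble of Ref. [2]. A sample consists of $\xi=(z,t)\sim\nu$, a description of $\rho\sim\mathcal D_S$, and one random-Pauli snapshot $\hat\sigma$ of the evolved state [8]. Here $\nu$ is any distribution on $[-1,1]^{m_0}\times[0,T]$. Errors are measured by
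$$\|f\|_{\mathcal D}=\big(\mathbb E_{\xi\sim\nu,\ \rho\sim\mathcal D}\,|f(\xi,\rho)|^2\big)^{1/2}.$$
A distribution is *locally flat* if it is invariant under independent single-qubit Clifford rotations.

For lower bounds we use the following *reference setting*. The lattice is $\{0,\dots,T-1\}^d$, and $O=X_0$ acts at the origin. The clean qubits are the $S\le T^d/2$ sites of odd coordinate sum closest to the origin in the maximum norm. Define
$$\Gamma=T^{1+d/2}\sqrt{1+S},\qquad \Delta_k=3^{-(k+1)/2}.$$
Tildes hide powers of logarithms of $T$ and of the inverse accuracy.

The first result concerns the dynamics alone and uses only the mean initial state.

**Theorem 1 (Parameter resolution).** Let $Q$ be a Pauli string of bounded weight and $0<\eta\le1/2$. Let $\mathcal B$ consist of the $\ell$ sites within distance $C(T+\log(1/\eta))$ of its support, for a large constant $C$. Let $\mathcal D$ be any distribution whose mean state on $\mathcal B$ satisfies $\operatorname{tr}\bar\rho_{\mathcal B}^{\,2}\le2^{S-\ell}$. For every admissible family there is a polynomial $A(z,t)$, with Hermitian coefficients supported on $\mathcal B$, such that
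$$\mathbb E_{\rho\sim\mathcal D}\big|F_Q(z,t,\rho)-\operatorname{tr}[\rho A(z,t)]\big|^2\le\eta^2\quad\text{for all }(z,t). \tag{1}$$
Its degree is $\widetilde O(\Gamma)$ in each $z_j$ and $\widetilde O(T)$ in $t$. In the reference setting with $\mathcal D=\mathcal D_S$, some admissible family requires degree $\widetilde\Omega(\Gamma)$ in each $z_j$, even for $\eta=1/2$.

**Theorem 2 (Learning).** For every admissible family and every $\nu$, a polynomial-time learner given
$$N=\widetilde O\!\left[\frac{T^{dk+1}\,\Gamma^{m_0}}{\varepsilon^2}\log\frac1\delta\right]$$
samples achieves $\|\widehat F_O-F_O\|_{\mathcal D_S}\le\Delta_k+\varepsilon$ with probability at least $1-\delta$. If $S=0$, the same model has error at most $(2/3)^{(k+1)/2}+\varepsilon$ on every locally flat distribution. Replacing $\log(1/\delta)$ by $\log(n/\delta)$ covers all observables with given locality and degree bounds at once.

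At $S=0$, these are the guarantees of Theorem 1 and Corollary 2 of Ref. [2], with the smaller exponent
$$\alpha_*=dk+\Big(\frac d2+1\Big)m_0+1 .$$

For a Pauli string $P$ on the random sites, write
$$b_P(\xi)=3^{|P|}\,\mathbb E_{\rho\sim\mathcal D_S}\big[\operatorname{tr}(P\rho)F_Q(\xi,\rho)\big].$$
At $S=0$ this is the infinite-temperature correlator $2^{-n}\operatorname{tr}[PQ(z,t)]$.

**Corollary 3 (Correlation functions).** With $\widetilde O(T\,\Gamma^{m_0}\varepsilon^{-2}\log(1/\delta))$ samples, a polynomial-time learner achieves $\mathbb E_{\xi\sim\nu}\max_{|P|\le k}|\widehat b_P(\xi)-b_P(\xi)|^2\le\varepsilon^2$ with probability at least $1-\delta$.

Call a learner *linear* if its output lies in the span of $N$ functions of $(z,t,\rho)$ chosen without looking at the measurement outcomes. This includes the ridge regression of Ref. [2] and kernel regression with any fixed kernel, even one of infinite rank.

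**Theorem 4 (Optimal representation).** In the reference setting, let $\nu$ be uniform and fix a total error $\Delta_k<\varepsilon_{\rm tot}<\Delta_{k-1}$ in $\|\cdot\|_{\mathcal D_S}$. Both of the following equal $\widetilde\Theta(T^{dk+1}\Gamma^{m_0})$:

1. the least dimension of a linear space of functions that approximates $F_O$ within $\varepsilon_{\rm tot}$ for every admissible family;
2. the least number of samples with which a linear learner reaches this error with probability $2/3$ for every admissible family.

Thus $\alpha_*$ is the exact exponent for random product states. The exponent $\alpha$ of Ref. [2] is exact when a constant fraction of the qubits is clean.

The cost per parameter persists for nonlinear learners. We use the following assumption.

**Assumption PRF.** There is a keyed family of functions $\{0,1\}^\lambda\to\{0,1\}$, each computed by a Boolean formula of depth $O(\log\lambda)$, that no polynomial-size quantum circuit making classical queries distinguishes from a random function with non-negligible advantage.

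Such families are constructed from ring learning with errors in Ref. [9]. A polynomial-time learner must output a classical description of a predictor that can also be evaluated in polynomial time.

**Theorem 5 (General efficient learners).** Assume PRF, and fix $\varepsilon_{\rm tot}<3^{-1/2}$ and $\gamma>0$. In the reference setting there is a distribution $\nu$, uniform on an explicit grid, with the following property. Every polynomial-time classical or quantum learner that reaches error $\varepsilon_{\rm tot}$ with probability $2/3$ for all admissible families needs
$$N\ge T^{1-\gamma}\,\Gamma^{m_0}$$
samples for all large $T$, even if it uses the complete $n$-qubit snapshots. The same bound holds for the task of Corollary 3 at any fixed $\varepsilon<1$.

Under this assumption, the exponent in Corollary 3 is therefore optimal among all efficient learners.

## III. Physical Origin of the Limit

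A parameter couples to a sum of about $\ell$ local terms. This sum has norm of order $\ell$, but its typical eigenvalues have size $\sqrt\ell$. An ensemble with entropy deficit $S$ can be concentrated on a fraction of about $2^{-S}$ of the Hilbert space, where eigenvalues reach about $\sqrt{\ell S}$. We now turn this picture into a proof of the upper bound in Theorem 1.

Let $Q_{\mathcal B}(z,t)$ be evolved using only the terms inside $\mathcal B$. The Lieb–Robinson bound [10,11] gives $\|Q(z,t)-Q_{\mathcal B}(z,t)\|\le Ce^{-\mu(R-vt)}$ for a region of radius $R$. Our radius makes this at most $\eta/2$, so it suffices to approximate $Q_{\mathcal B}$. We use the normalized Schatten norms $\|A\|_q=(2^{-\ell}\operatorname{tr}|A|^q)^{1/q}$, and may assume $S\le\ell$.

### A. Entropy limits the weight of atypical states

Put $\varrho=2^\ell\bar\rho_{\mathcal B}$ and $p=S+2$. Then $\|\varrho\|_1=1$ and $\|\varrho\|_2^2\le2^S$. Interpolation gives
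$$\|\varrho\|_{p/(p-1)}\le\|\varrho\|_2^{2/p}\le2 .$$
For Hermitian $A$ on $\mathcal B$, the Cauchy–Schwarz and Hölder inequalities yield
$$\mathbb E_\rho|\operatorname{tr}\rho A|^2\le\operatorname{tr}(\bar\rho_{\mathcal B}A^2)\le\|\varrho\|_{p/(p-1)}\|A^2\|_p\le2\|A\|_{2p}^2. \tag{2}$$

### B. Fluctuations set the parameter scale

Subtracting scalars does not change $Q_{\mathcal B}$, so take every local term to be traceless. Split the terms of $V_j(\tau)$ into $\chi=O(1)$ groups $V^{(1)},\dots,V^{(\chi)}$, with disjoint supports within each group. Under the normalized trace, each group is a sum of at most $\ell$ independent, centered, bounded variables. Convexity of $\operatorname{tr}\exp$ and Hoeffding's lemma give, for real $\theta$,
$$2^{-\ell}\operatorname{tr}e^{\theta V_j(\tau)}\le\frac1\chi\sum_{c=1}^{\chi}2^{-\ell}\operatorname{tr}e^{\theta\chi V^{(c)}}\le e^{C\theta^2\ell}. \tag{3}$$

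Now give $z_j$ an imaginary part $y$, keeping the other variables real. The propagator becomes
$$U=\lim_{m\to\infty}\prod_{u=m}^{1}e^{-iH(\mathrm{Re}\,z,\,ut/m)\,t/m}\;e^{yV_j(ut/m)\,t/m}.$$
The first factor in each pair is unitary. Hölder's inequality for the $m$ pairs, followed by Eq. (3), gives
$$\|U\|_q\le\limsup_{m}\prod_{u=1}^m\big\|e^{yV_j(ut/m)t/m}\big\|_{qm}\le e^{Cqy^2T^2\ell}.$$
The same bound holds for $U^{-1}$. The analytic continuation $Q_{\mathcal B}=U^{-1}QU$ therefore satisfies
$$\|Q_{\mathcal B}\|_{2p}\le\|U^{-1}\|_{4p}\|U\|_{4p}\le e^{8Cp\,y^2T^2\ell}. \tag{4}$$
This is $O(1)$ whenever $|y|\le\kappa_z:=(T\sqrt{p\ell})^{-1}$.

### C. Analyticity gives a finite expansion

The time dependence is treated as in Ref. [2]. For real $z$ and $t$, expand $U(t+\zeta,t)^{-1}QU(t+\zeta,t)$ in its Dyson series of nested commutators. At the $u$th commutator, only $O(u)$ local terms can meet the current support. An $m$-fold commutator thus has norm at most $C^m m!$, and the ordered integral contributes $|\zeta|^m/m!$. Hence $\|Q_{\mathcal B}(z,t+\zeta)\|\le2$ for $|\zeta|$ below a constant. After rescaling $[0,T]$ to $[-1,1]$, this neighborhood has width $\kappa_t=\Theta(1/T)$.

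Suppose a function with values in a normed space is analytic and bounded by a constant within distance $\kappa\le1$ of $[-1,1]$. Cauchy's estimate on the Bernstein ellipse with parameter $e^{\kappa/2}$ bounds its $m$th Chebyshev coefficient by $O(e^{-m\kappa/2})$. Truncation at degree $m$ therefore costs $O(\kappa^{-1}e^{-m\kappa/2})$. It also increases the supremum norm of any function by at most a factor $2m+1$.

Truncate $Q_{\mathcal B}$ in one variable at a time, at degree $p_z$ in each $z_j$ and $p_t$ in $t$. By telescoping, the error in $\|\cdot\|_{2p}$ is at most
$$C(2p_z+1)^{m_0}(2p_t+1)\big(\kappa_z^{-1}e^{-p_z\kappa_z/2}+\kappa_t^{-1}e^{-p_t\kappa_t/2}\big).$$
This is below $\eta/4$ for $p_z=O(\kappa_z^{-1}\log(T/\eta))=\widetilde O(\Gamma)$ and $p_t=O(T\log(T/\eta))$. Equation (2) now gives Eq. (1). ∎

## IV. Building the Optimal Model

### A. Construction and training

Fix a Pauli string $Q$ of bounded weight. Taking the expectation of $Q(z,t)$ on the clean qubits leaves the operator $\sum_Pb_P(\xi)P$, which has norm at most one. Hence
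$$F_Q=\sum_Pb_P\operatorname{tr}(P\rho),\qquad\sum_Pb_P^2\le1,\qquad\mathbb E_{\mathcal D_S}\big[\operatorname{tr}(P\rho)\operatorname{tr}(P'\rho)\big]=3^{-|P|}\delta_{PP'}. \tag{5}$$
For $|P|\le k$, the label $Y_i^P=3^{|P|}\operatorname{tr}(P\rho_i)\operatorname{tr}(Q\hat\sigma_i)$ is bounded by a constant. Its mean given $\xi_i$ is $b_P(\xi_i)$.

Apply Theorem 1 with $\eta=1/N$. Let $\phi(\xi)\in\mathbb R^D$ list the Chebyshev products of the resulting degrees, so that $D=T\Gamma^{m_0}\operatorname{polylog}(TN)$. At a test point $\xi$, let $w\in\mathbb R^N$ be the solution of least Euclidean norm of
$$\sum_iw_i\phi(\xi_i)=\phi(\xi),$$
with $\|w\|=\infty$ if no solution exists. Set
$$\widehat b_P(\xi)=\sum_iw_iY_i^P$$
when $\|w\|\le1$, $|P|\le k$, and $P$ is supported in $\mathcal B$. Otherwise set $\widehat b_P(\xi)=0$. The model is $\widehat F_Q=\sum_P\widehat b_P\operatorname{tr}(P\rho)$. This is a linear learner: it performs least squares and abstains at poorly covered points.

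### B. Proof of Theorem 2 and Corollary 3

We use the exchangeability argument for leverage scores, as in Ref. [12]. Let $\Phi$ have rows $\phi(\xi_1),\dots,\phi(\xi_N),\phi(\xi)$, and let $h$ be the last diagonal entry of the projector onto its column space. The kernel of $\Phi^{\mathsf T}$ consists of the linear relations among the rows, so $1-h=1/(1+\|w\|^2)$. The rows are exchangeable and the projector has trace at most $D$. Therefore
$$\mathbb E\min\{1,\|w\|^2\}\le2\,\mathbb Eh\le\frac{2D}{N+1}. \tag{6}$$

By Eqs. (1) and (5), there are polynomials $a_P$ in the span of $\phi$ with $\sum_P3^{-|P|}|b_P-a_P|^2\le N^{-2}$ everywhere. They vanish for strings not supported in $\mathcal B$, so the low-weight strings of that kind contribute only $O(N^{-2})$ to the squared error. For the remaining low-weight strings, when $\|w\|\le1$,
$$\widehat b_P(\xi)-b_P(\xi)=\sum_iw_i\big(Y_i^P-b_P(\xi_i)\big)+\sum_iw_i(b_P-a_P)(\xi_i)+(a_P-b_P)(\xi).$$
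Given $\xi,\xi_1,\dots,\xi_N$, the first sum is sub-Gaussian with variance parameter $O(\|w\|^2)$. The other terms total $O(N^{-1/2})$. When $\|w\|>1$, the error is $|b_P|\le1$.

There are $O(\ell^k)$ retained strings. The maximal inequality for sub-Gaussian variables and Eq. (6) give, on average over the data and $\xi$,
$$\mathbb E\max_{|P|\le k}|\widehat b_P-b_P|^2=O\Big(\frac{D\log2\ell}{N}\Big),\qquad\mathbb E\sum_{|P|\le k}|\widehat b_P-b_P|^2=O\Big(\frac{\ell^kD\log2\ell}{N}\Big). \tag{7}$$

By Markov's inequality, the corresponding bounds on the $\xi$-averages hold for $90\%$ of datasets, with a larger constant. To reach confidence $1-\delta$, take the pointwise median over $m=O(\log(1/\delta))$ independent batches. With probability $1-\delta$, at least $3m/4$ batches are good. At each $(P,\xi)$, at least $m/4$ good batches then err by as much as the median. The median's squared error is thus at most $4/m$ times the sum over good batches. This proves Corollary 3.

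For Theorem 2 we use two results of Ref. [1].

- A normalized bounded-degree observable $O=\sum_Qc_QQ$ has $\sum_Q|c_Q|=O(1)$.
- Under a locally flat distribution, the functions $\operatorname{tr}(P\rho)$ are orthogonal, with mean square at most $(2/3)^{|P|}$.

Combine the coefficient estimates with weights $c_Q$ before applying Markov's inequality and the median. By the triangle inequality, Eq. (7) then holds for $O$, with no dependence on $n$. Equation (5) also holds for $O$, so the strings of weight above $k$ contribute error at most $\Delta_k$, or $(2/3)^{(k+1)/2}$ in the locally flat case. For the simultaneous statement, apply the median to each of the $\operatorname{poly}(n)$ strings $Q$ and take a union bound. ∎

## V. Families That Reach the Limit

We work in the reference setting, inside the cube $\{0,\dots,L-1\}^d$, with $L$ even and $\sqrt T\le L\le T$. An error is *negligible* if it is smaller than every inverse power of $T$. A *round* is one of two operations:

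- a *layer* of disjoint one- and two-qubit gates between arbitrary sites of the cube;
- a field pulse $\exp(-i\theta z_j\sum_{x\in E}Z_x)$ on a subset $E$ of the cube, with $|\theta|\le L$.

The following tools are proved in Appendix A.

**Lemma 6.**

(a) A circuit of $G$ rounds is realized by an admissible family in time $O(GL\log T)$, provided this is at most $T$. The error is negligible, uniformly in $z$ and at all later times up to $T$. The interaction strength can be any fixed fraction of $g$.

(b) A layer controlled by one further qubit costs $O(\log T)$ layers.

(c) Let $v\in\mathbb Z_{2^r}$ depend on $z$ and on the computational-basis values of some control qubits. Suppose each gate $\operatorname{diag}(1,e^{2\pi iv/2^{r'}})$, $r'\le r$, can be applied to an ancilla in $G$ rounds, up to a phase depending only on $z$ and the controls. Then, for any Boolean function $h$, the *toggle* $X_c^{h(v)}$ on another qubit $c$ costs $O(G\log T+\log^2T)$ rounds and $2^r+r$ ancillas. The ancillas may be in any state and are returned unchanged.

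By (b) and (c), any Boolean function of the magnetization of $b$ qubits can be toggled with $O(\log^2T)$ layers and at most $4b$ ancillas.

### A. A sensor made of random spins

Random spins have a magnetization of the right size for sensing, but its value changes from run to run, which washes out the signal. We compensate by making the effective exposure time inversely proportional to the magnetization, without ever storing its value.

Set $s=\max\{1,\min\{S,\lfloor L^d/100\rfloor\}\}$ and $b=\lfloor L^d/(100s)\rfloor$. Let the probe $E$ consist of $s$ blocks of $b$ even sites, and reserve $4|E|$ further even sites as ancillas. At least $L^d/4$ even sites remain. We call them *free*; all of them start in random states. Define
$$M=\sum_{x\in E}Z_x,\qquad M_*=\frac{s\sqrt b}{\log T},\qquad\Pi=\mathbb 1[\,|M|\ge M_*],\qquad\omega_*=LM_* .$$
Since $sb=\Theta(L^d)$ and $s=\Omega((1+S)(L/T)^d)$,
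$$\omega_*=\Omega\big(\Gamma\,(L/T)^{d+1}/\log T\big). \tag{8}$$

**Proposition 7.** There is a circuit $\mathsf P$ of $O(\log^2T)$ layers, acting trivially on the free sites, such that
$$\mathbb E_{\rho\sim\mathcal D_S}\operatorname{tr}\big[\rho\,\mathsf P^\dagger(1-\Pi)\mathsf P\big]=o(1).$$
For every free site $c$ and $|\omega|\le\omega_*$, the gate
$$\exp(-i\omega z_j\,\Pi Z_c) \tag{9}$$
can be implemented in $O(\log^4T)$ rounds with negligible error.

*Proof.* If $S=0$, take $\mathsf P=I$. Otherwise give each block one clean qubit. Toggle that qubit if the block's magnetization is negative, and then flip the whole block conditionally on it. All blocks are treated in parallel.

In either case, $|M|$ in the resulting mean state is distributed as $\sum_{u=1}^s|M_u|$, where the $M_u$ are independent sums of $b$ random signs. This sum has mean $\Omega(s\sqrt b)$ and variance at most $sb$. If $s\ge\sqrt{\log T}$, Chebyshev's inequality gives $\Pr[|M|<M_*]=O(1/s)$. Otherwise $b\to\infty$ and
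$$\Pr[|M|<M_*]\le\Pr[|M_1|<M_*]=O\big((M_*+1)/\sqrt b\big)=o(1).$$

For the gate, let $\psi(M)=\omega/(LM)$ when $|M|\ge M_*$, and $\psi(M)=0$ otherwise. Since $|\psi|\le1$, there are signs $\sigma_u(M)=\pm1$ with
$$\Big|\psi(M)-\sum_{u=1}^m2^{-u}\sigma_u(M)\Big|\le2^{-m},\qquad m=\lceil\log^2T\rceil .$$
Start from the pulse $\exp(-iL2^{-u}z_jM)$. Conjugating it by CNOTs from $c$ to all of $E$ replaces $M$ by $Z_cM$. Conjugating the result by the toggle that flips $c$ when $\sigma_u(M)=-1$ gives
$$\exp\big(-iL2^{-u}\sigma_u(M)\,z_jZ_cM\big).$$
Each of these $m$ commuting gates costs $O(\log^2T)$ rounds. Since $L\psi(M)M=\omega\Pi$, their product is within $L^{d+1}2^{-m}$ of Eq. (9). ∎

### B. Proof of Theorem 4

For the upper bound on the dimension, take the features $\operatorname{tr}(P\rho)\phi(\xi)$ with $|P|\le k$ and $P$ supported in $\mathcal B$. By Eqs. (1) and (5), their squared approximation error is at most $\Delta_k^2+\eta^2$. The upper bound on samples is Theorem 2 with a single batch, which is a linear learner.

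For the lower bounds, take $L=2\lfloor T/\log^7T\rfloor$. Choose:

- a set $I$ of $k$ free sites, with first element $c$;
- integers $1\le r_1,\dots,r_{m_0}\le\omega_*/2$;
- an integer $1\le q\le c_0T$, where $c_0>0$ is a small constant.

Apply $\mathsf P$, then controlled-$Z$ gates between $c$ and the other sites of $I$. Next apply the gates (9) with $\omega=\pi r_j/2$ for each $j$, and swap $c$ with the origin. Lemma 6(a) realizes this circuit by a Hamiltonian $H$ in time $O(T/\log^2T)$.

With $\mathsf R(\tau)=e^{-i\pi q\tau Z_0/T}$, replace $H$ by
$$\mathsf RH\mathsf R^{-1}+(\pi q/T)Z_0 .$$
This multiplies the propagator on the left by $\mathsf R(t)$. The new family is admissible if $c_0$ and the strength of $H$ are small enough.

Consider any time after the circuit has finished. On the range of $\mathsf P^\dagger\Pi\mathsf P$, up to negligible error,
$$X_0(z,t)=(\cos\varphi\,X_c-\sin\varphi\,Y_c)\,Z_{I\setminus c},\qquad\varphi=\pi\,r\cdot z+2\pi qt/T. \tag{10}$$
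Let $f_{I,r,q}(z,t,\rho)$ be the expectation of the right side. The complementary subspace has mean weight $o(1)$, and the earlier times have probability $o(1)$. Therefore
$$\|F_O-f_{I,r,q}\|_{\mathcal D_S}=o(1),$$
uniformly in $(I,r,q)$.

By Eq. (5), functions with different sets $I$ are orthogonal. For equal $I$, their inner product is $3^{-k}\,\mathbb E_\nu\cos(\varphi-\varphi')$, which vanishes unless $(r,q)=(r',q')$. By Eq. (8), we have obtained
$$\mathcal N=\Omega(L^{dk}\,\omega_*^{m_0}\,T)=\widetilde\Omega(T^{dk+1}\Gamma^{m_0})$$
orthogonal functions of squared norm $3^{-k}$.

Let $\Pi_W$ be the projector onto a space $W$ of functions. Bessel's inequality, applied to an orthonormal basis of $W$, gives
$$\sum_{I,r,q}\|\Pi_Wf_{I,r,q}\|_{\mathcal D_S}^2\le3^{-k}\dim W. \tag{11}$$
If $W$ approximates the corresponding $F_O$ within $\varepsilon_{\rm tot}$, that summand is at least $3^{-k}-\varepsilon_{\rm tot}^2-o(1)$. This is bounded below by a positive constant, because $\varepsilon_{\rm tot}<\Delta_{k-1}=3^{-k/2}$. Hence $\dim W=\Omega(\mathcal N)$.

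For a linear learner, $W$ is random, has dimension at most $N$, and has a law that does not depend on the family. Taking expectations in Eq. (11) gives $N=\Omega(\mathcal N)$. This last step is the standard dimension argument for kernel methods [13]. ∎

The same families prove the last claim of Theorem 1. Take $k=1$, $t=T$, and every $r_j=\lfloor\omega_*/2\rfloor$. The coefficient of $\operatorname{tr}(X_c\rho)$ in $F_O$ is $\cos(\pi r\cdot z)+o(1)$, uniformly in $z$. Equation (1) with $\eta=1/2$ supplies a polynomial within $\sqrt3/2+o(1)<1$ of this cosine. It must change sign $2r_j$ times along the $j$th axis, so its degree in $z_j$ is $\widetilde\Omega(\Gamma)$. ∎

## VI. Discussion and Outlook

The size of a shared representation of local quantum dynamics is a product of three factors: $T^{dk}$ for the initial state, $T$ for time, and $T^{1+d/2}\sqrt{1+S}$ for each parameter. All three are needed simultaneously. Random initial states therefore help in two ways. They suppress high-weight Pauli strings, as was known, and they limit how sharply an observable can depend on the couplings.

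The second effect requires only a high-entropy mean state. For example, if the mean state is a product of qubits with polarization $\mu$, then $S=\ell\log_2(1+\mu^2)$. Theorem 1 gives degree $\widetilde O(T^{1+d/2}+\mu T^{1+d})$, so the saving survives polarizations up to order $T^{-d/2}$.

Several questions remain open. The upper bounds cover static Hamiltonians, but the lower bounds use engineered drives, and we do not know whether a static system at infinite temperature can reach resolution $T^{1+d/2}$. For nonlinear efficient learners of the full function $F_O$, Theorems 2 and 5 agree on the cost per parameter but leave a gap of $T^{dk}$. Finally, Theorem 5 samples only late times. Early-time data can reveal a static Hamiltonian directly [14], and it would be useful to know how much they help under driving.

## Appendix A: Proof of Lemma 6

**(a)** Any permutation of a $d$-dimensional grid of side $L$ is a product of $O(L)$ layers of nearest-neighbor swaps [15]. Each round is therefore a product of $O(L)$ *steps* $e^{-iH_u(z)}$, where $H_u(z)$ is nearest-neighbor, affine in $z$, and of bounded strength. With $w=\log T$, set
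$$H(z,\tau)=\sum_u\pi^{-1/2}e^{-(\tau-(u-1/2)w)^2}H_u(z).$$
The sum of the moduli of these Gaussians is $O(e^{a_0^2})$ in the strip. Splitting every step into a constant number of weaker steps achieves any prescribed constant strength.

Compare $H$ with the Hamiltonian that keeps only the $u$th pulse on $[(u-1)w,uw]$, rescaled to unit area. The latter implements the steps exactly. The time integral of the norm of the difference is $O(nTe^{-w^2/4})$, which is negligible. This integral bounds the difference of the propagators at every time.

**(b)** We use the fan-out technique of Ref. [16]. A CNOT tree of logarithmic depth conjugates $X$ on one target into the product of $X$ on all targets. Conjugating a single CNOT from $c$ by this tree gives CNOTs from $c$ to all targets.

These in turn conjugate $\prod_xe^{i\theta_xZ_x}$ into $\prod_xe^{i\theta_xZ_cZ_x}$. Together with an uncontrolled layer, this gives any controlled layer of $Z$ rotations. Finally, every two-qubit gate is conjugate to a product of a phase and rotations generated by $Z_x$, $Z_y$, and $Z_xZ_y$. The last generator is conjugate to $Z_y$ by a CNOT. None of these conjugations needs to be controlled.

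**(c)** The construction is a table lookup with ancillas in unknown states, in the spirit of Ref. [17]. Use an $r$-qubit register $a\in\mathbb Z_{2^r}$ and an array of qubits $u_x$, $x\in\mathbb Z_{2^r}$.

Conjugating the assumed phase gates by the quantum Fourier transform gives the adder $\mathsf A:a\mapsto a+v$ [18]. Let $\mathsf C$ shift the array cyclically by $a$. It consists of $r$ controlled shifts. Each shift is a product of two reflections, and each reflection is a layer of swaps. By (b), $\mathsf C$ costs $O(\log^2T)$ layers.

Applying $\mathsf A,\mathsf C,\mathsf A^{-1},\mathsf C^{-1}$ in this order shifts the array by $v$ and restores $a$. The unspecified phases cancel. Now flip every cell $x$ with $h(x)=1$ and undo the shift. The result is the involution
$$\mathsf E:\ u_x\mapsto u_x\oplus h(x+v).$$
Apply $\mathsf E$ followed by a CNOT from $u_0$ to $c$, and then repeat both. This restores the array and adds $(u_0\oplus h(v))\oplus u_0=h(v)$ to $c$. ∎

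## Appendix B: Proof of Theorem 5

The hard family reads the digits of $z$, computes one pseudorandom bit for each readout time, and shows these bits at the origin one at a time. Fix a small $\beta>0$ and a large constant $C_1$ depending only on the pseudorandom family. Set
$$\lambda=\lceil T^\beta\rceil,\qquad L=2\lfloor T^{1-C_1\beta}\rfloor,\qquad J=\lfloor L/\log^3T\rfloor .$$
The construction uses $o(L)$ free sites.

**Reading the parameters.** Let $m=2(d+1)$, $r=\lfloor m^{-1}\log_2(\omega_*/\pi)\rfloor$, and $K=2^{rm}$. Then $K=\Theta(\omega_*)$ and $2^r\le\sqrt L$. Restrict to the grid $z=x/K$ with $x\in\{0,\dots,K-1\}^{m_0}$. Treat $\Pi$ as a bit determined by the probe, and write $\Pi x_j=\sum_{u<m}v_u2^{ru}$ in base $2^r$. For $1\le r'\le r$,
$$e^{2\pi iv_u/2^{r'}}=\exp\Big[\frac{2\pi i}{2^{ru+r'}}\Big(K\Pi z_j-\sum_{u'<u}v_{u'}2^{ru'}\Big)\Big].$$
The phase gate for the first term is an instance of Eq. (9). The gate for each bit of a lower digit is built from two $Z$ rotations, one of them conjugated by the toggle of that bit. Both identities hold up to phases of the kind allowed in Lemma 6(c).

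Apply Lemma 6(c) inductively over the $m=O(1)$ digits, with separate ancillas for each. Every bit of $\Pi x$ can then be toggled in $\operatorname{polylog}T$ rounds, with negligible error.

**Computing the hidden bits.** Let $f(x,j)$, $1\le j\le J$, be the pseudorandom function on the padded binary encoding of $(x,j)$. We use the theorem of Ben-Or and Cleve [19]. A formula of depth $h$ over $\mathbb F_2$ is computed by at most $4^h$ instructions $R_a\leftarrow R_a+eR_{a'}$ on three registers, where $a\ne a'$ and $e$ is an input bit or a constant. For arbitrary initial contents, the net effect is $R_1\leftarrow R_1+fR_2$. Running the program twice, and flipping $R_2$ after each run, toggles $R_1$ by $f$.

Run this program for all $j$ in parallel on separate registers, and call the $j$th target $y_j$. An instruction that reads a constant or a bit of $j$ is one layer. An instruction that reads a bit of $\Pi x$ is implemented with one more ancilla: apply the layer of CNOTs controlled on the ancilla, toggle the ancilla by that bit, and repeat both operations. We obtain
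$$\prod_jX_{y_j}^{f(\Pi x,j)}$$
in $\operatorname{poly}(\lambda)$ rounds. For large $C_1$ this takes time $o(T)$. We pad the duration so that it does not depend on the key.

**Showing one bit at a time.** Give each target $\lceil\log^2T\rceil$ unused *guard* qubits. Let $\mathsf G_j$ be the product of the CNOTs from these guards to $y_j$, and apply every $\mathsf G_j$.

On an edge of the cube through the origin, the two alternating layers of neighboring swaps generate one cycle of length $L$. Consecutive positions on this cycle are at distance at most two. Route each target, together with its guards, onto consecutive positions of the cycle.

Advancing the cycle brings the targets to the origin in turn. When $y_j$ arrives, undo $\mathsf G_j$ and apply a Hadamard gate $\mathsf H$ to $y_j$. Call the time at which this finishes $t_j$. Then reverse these two operations and continue. Each target takes $\operatorname{polylog}T$ nearest-neighbor steps, realized as in Appendix A, so $t_J\le T$.

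Let $\nu$ be uniform on the $\mathcal N=K^{m_0}J$ points $(x/K,t_j)$. At such a point the propagator equals, up to a known permutation of the qubits and negligible error,
$$U^f_{x,j}=\mathsf H_{y_j}\prod_{j'\ne j}\mathsf G_{j'}\ \prod_{j'}X_{y_{j'}}^{f(\Pi x,j')}\ \mathsf P. \tag{12}$$
By Proposition 7, $F_O$ is within $o(1)$ of
$$F^f(x,j,\rho)=(-1)^{f(x,j)}\operatorname{tr}(Z_{y_j}\rho),\qquad\|F^f\|_{\mathcal D_S}^2=\tfrac13 .$$

**Each snapshot reveals at most four bits.** Consider samples generated by Eq. (12) with an arbitrary table $f$. A guard is both prepared and measured in the $X$ basis with probability $1/9$. Except with negligible probability, every target in every sample has such a guard. This event does not depend on $f$.

For each $j'\ne j$, take the first such guard, with initial sign $\sigma$ and measured sign $\sigma'$. Its effect on the target is
$$\langle\sigma'|\mathrm{CNOT}|\sigma\rangle=\tfrac12\big(I+s_{j'}X_{y_{j'}}\big),\qquad s_{j'}=\sigma\sigma' .$$
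This projector commutes with every factor of Eq. (12). The signs $s_{j'}$ are therefore distributed as outcomes of measuring $X_{y_{j'}}$ on the initial state, independently of $f$.

Given these signs, we may replace $X_{y_{j'}}$ by $s_{j'}$ in Eq. (12). The law of all remaining outcomes then depends on $f$ only through the four binary values
$$f(x,j),\qquad f(0,j),\qquad\prod_{j'\ne j}s_{j'}^{f(x,j')},\qquad\prod_{j'\ne j}s_{j'}^{f(0,j')}.$$
Outside the negligible event, the output of any learner can thus be generated from $4N$ bits and a random seed independent of $f$. For each seed there are at most $2^{4N}$ possible outputs $\widehat F$, which we may clip to $[-1,1]$.

Now let $f$ be uniformly random, and fix $\varepsilon'$ with $\varepsilon_{\rm tot}<\varepsilon'<3^{-1/2}$. Error at most $\varepsilon'$ requires
$$\langle\widehat F,F^f\rangle\ge\tfrac12\big(\tfrac13-\varepsilon'^2\big).$$
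For fixed $\widehat F$, the left side is an average of $\mathcal N$ independent centered variables bounded by one. By Hoeffding's inequality and a union bound, the learner succeeds with probability at most $2^{4N}e^{-\Omega(\mathcal N)}+o(1)$. This is $o(1)$ when $N=o(\mathcal N)$.

**The reduction.** Suppose a polynomial-time learner succeeds with $N<T^{1-\gamma}\Gamma^{m_0}$ for infinitely many $T$. By Eq. (8), $N=o(\mathcal N)$ if $\beta$ is small enough.

A distinguisher queries its oracle on all $\mathcal N=\operatorname{poly}(\lambda)$ points and generates $N$ samples by running Eq. (12). It runs the learner, estimates $\|\widehat F-F^f\|_{\mathcal D_S}$ by sampling, and accepts if the estimate is below $(\varepsilon_{\rm tot}+\varepsilon')/2$.

For pseudorandom $f$, the samples are negligibly far from those of an admissible family, so it accepts with probability at least $2/3-o(1)$. For random $f$, it accepts with probability $o(1)$. This contradicts Assumption PRF.

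Finally, $b_{Z_{y_j}}(x/K,t_j)=(-1)^{f(x,j)}+o(1)$. A learner for the task of Corollary 3 therefore gives the predictor $\widehat b_{Z_{y_j}}\operatorname{tr}(Z_{y_j}\rho)$, whose distance from $F^f$ is at most $3^{-1/2}\varepsilon+o(1)$. The same reduction applies. ∎

## References

[1] H.-Y. Huang, S. Chen, and J. Preskill, Learning to predict arbitrary quantum processes, PRX Quantum **4**, 040337 (2023).

[2] G. Duan, C. Mo, and D. Luo, Toward foundation models for quantum dynamics with provable generalization, arXiv:2611.41625.

[3] Y. Lu, X. Wang, Y.-H. Lin, A. Xiang, T. Huang, Y. Wu, Y. Xiao, and Y. Du, Near-optimal learning of observable dynamics in digital quantum simulation, arXiv:2612.06634.

[4] Q. Zhao, Y. Zhou, A. F. Shaw, T. Li, and A. M. Childs, Hamiltonian simulation with random inputs, Phys. Rev. Lett. **129**, 270502 (2022).

[5] C.-F. Chen and F. G. S. L. Brandão, Average-case speedup for product formulas, Commun. Math. Phys. **405**, 32 (2024).

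[6] H. Cable, M. Gu, and K. Modi, Power of one bit of quantum information in quantum metrology, arXiv:1504.02460.

[7] L. J. Fiderer, J. M. E. Fraïsse, and D. Braun, Maximal quantum Fisher information for mixed states, arXiv:1905.06101.

[8] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[9] A. Banerjee, C. Peikert, and A. Rosen, Pseudorandom functions and lattices, EUROCRYPT (2012).

[10] E. H. Lieb and D. W. Robinson, The finite group velocity of quantum spin systems, Commun. Math. Phys. **28**, 251 (1972).

[11] T. Barthel and M. Kliesch, Quasilocality and efficient simulation of Markovian quantum dynamics, Phys. Rev. Lett. **108**, 230504 (2012).

[12] J. Forster and M. K. Warmuth, Relative expected instantaneous loss bounds, J. Comput. Syst. Sci. **64**, 76 (2002).

[13] P. Kamath, O. Montasser, and N. Srebro, Approximate is good enough: probabilistic variants of dimensional and margin complexity, COLT (2020).

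[14] R. Bandyopadhyay, R. Molteni, J. Eisert, V. Dunjko, and S. Jerbi, Provable learning separation for predicting time-evolution of quantum many-body systems, arXiv:2607.06472.

[15] N. Alon, F. R. K. Chung, and R. L. Graham, Routing permutations on graphs via matchings, SIAM J. Discrete Math. **7**, 513 (1994).

[16] P. Høyer and R. Špalek, Quantum fan-out is powerful, Theory Comput. **1**, 81 (2005).

[17] G. H. Low, V. Kliuchnikov, and L. Schaeffer, Trading T gates for dirty qubits in state preparation and unitary synthesis, Quantum **8**, 1375 (2024).

[18] T. G. Draper, Addition on a quantum computer, arXiv:quant-ph/0008033.

[19] M. Ben-Or and R. Cleve, Computing algebraic formulas using a constant number of registers, SIAM J. Comput. **21**, 54 (1992).
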